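# The Continuum Limit of Discretize-Then-Optimize Shape Optimization Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit under mesh refinement of two-dimensional shape optimization problems for the Poisson equation in which all vertex positions are optimized. With or without the mesh quality penalty of Herzog and Loayza-Romero, the states of the discrete minimizers asymptotically minimize the objective over a ball in $H^1_0$ of the hold-all domain. No shape appears in this limit. For their model problem the limit is convex and has a closed-form solution. Its value is strictly below the infimum over all shapes unless the right-hand side has constant modulus.

The reason is a universality property of planar finite elements of any degree. Arbitrarily small displacements of the vertices of a uniformly refined mesh can make the Galerkin projections converge weakly to any prescribed self-adjoint operator between zero and the identity.

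**AMS subject classifications.** 49Q10, 49J45, 65N12, 65N30

## 1 Introduction

A direct way to discretize a shape optimization problem is to fix the connectivity of a finite element mesh and to optimize the coordinates of its vertices. Herzog and Loayza-Romero [12] showed that the resulting problem may have no solution, and they restored existence by a penalty on the mean quality of the triangles. They closed with the question of whether the penalized minimizers approach a solution of the continuous problem under refinement.

The convergence results we know of remove most of the freedom in the vertex positions. Chenais and Zuazua [6] work on a fixed background mesh. Bartels and Wachsmuth [3] consider convex shapes and bound the deformation gradient and its inverse uniformly. Deckelnick, Herbert and Hinze [8] use a condition of the same type for stationary shapes. Algorithmic safeguards include restricted deformations [9] and minimum angle constraints [4].

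It is also known that finite elements can diverge on degenerate meshes [2, 16]. The mechanism, analyzed by Kučera [13], is that a band of flat triangles forces discrete functions to be nearly affine along the band; see [17] for recent work on remedies. These results do not describe the possible limits. For optimization this is the essential information, since a global minimizer selects the most favorable one.

#### Our Contributions

We describe all possible limits when the vertices, including those on the boundary, move by arbitrarily small amounts. The only restriction is the one imposed by Galerkin orthogonality (Theorem 3.3). In contrast, limits of exact Dirichlet problems on varying domains are local operators $-\Delta+\mu$ [7].

We then show that the quality penalty does not exclude any of these limits, and we deduce the continuum limit of the penalized problem (Theorem 3.1). For the model problem of [12] the optimal discrete states converge strongly, and the limit is computed by two Poisson solves on the hold-all (Corollary 3.2). This answers the question of [12], for the range of weights in (3.3) below, by identifying what the method converges to.

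The proof treats the bands of [2, 13] as rods and assembles them into a mechanism which enforces a prescribed linear constraint. Building arbitrary quadratic functionals from elementary mechanisms is the strategy of Camar-Eddine and Seppecher [5] in three-dimensional elasticity. The difficulties here are that rods in the plane cannot cross, that they must leave the surrounding function almost undisturbed, and that the connectivity is prescribed.

Section 2 fixes the setting and Section 3 states the results. Section 4 constructs the mechanism. Section 5 transfers it to a prescribed connectivity, and Section 6 to meshes of almost optimal mean quality. Section 7 concludes.

## 2 Planar Triangular Meshes and Galerkin Projections

We fix an open rectangle $D\subset\mathbb R^2$, the hold-all, and a polynomial degree $k\ge1$. The space $H=H^1_0(D)$ carries the inner product $(u,v)=\int\nabla u\cdot\nabla v\,dx$ and the associated norm. Functions are extended by zero, and $\Pi_W$ is the orthogonal projection onto a closed subspace $W\subset H$.

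A *polygon* is a bounded, connected, open set bounded by finitely many disjoint simple closed polygonal curves. A *mesh* $\mathcal T$ is a conforming triangulation of the closure of a polygon $\Omega_{\mathcal T}$. The space $V(\mathcal T)$ consists of the continuous, piecewise polynomial functions of degree at most $k$ which vanish on $\partial\Omega_{\mathcal T}$. We abbreviate $\Pi_{\mathcal T}=\Pi_{V(\mathcal T)}$.

Fix a reference mesh with domain $\Omega_{\rm ref}$, possibly with holes, such that $\overline\Omega_{\rm ref}\subset D$. Its $n$-th uniform refinement has oriented connectivity complex $\Delta_n$ and vertex positions $Q^n_{\rm ref}$. As in [11, 12], $\mathcal M_n$ is the path component of $Q_{\rm ref}^n$ in the set of vertex positions $Q$ which realize $\Delta_n$ as a mesh with positively oriented triangles. We identify $Q$ with its mesh. Two known facts will be used.

- **(F1)** Vertex positions define a mesh if all triangles are positively oriented and the oriented boundary is mapped homeomorphically onto the oriented boundary of a polygon. This follows by counting preimages with the mapping degree.
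- **(F2)** Two planar straight-line drawings of a connected graph with the same oriented faces and the same outer face are joined by a continuous path of such drawings [19, 1]. Thus a mesh with oriented complex $\Delta_n$ belongs to $\mathcal M_n$ whenever it has the same outer boundary cycle as the reference mesh.

For an open set $P\subset D$ let
$$\mathcal A(P)=\{A\in\mathcal L(H): A=A^*,\ 0\le A\le \Pi_{H^1_0(P)}\}.$$
We fix a metric $d$ on $\mathcal A(D)$ which induces the weak operator topology. Recall from [15] that $\Pi_{W_j}\to\Pi_W$ strongly if the following conditions hold.

- **(M1)** Every element of a dense subset of $W$ is a strong limit of elements of $W_j$.
- **(M2)** Every weak accumulation point of a bounded sequence $u_j\in W_j$ belongs to $W$.

The first lemma is a form of Halmos's dilation argument [10].

**Lemma 2.1.** *The projections onto closed subspaces of finite codimension in $H_0^1(P)$ are dense in $\mathcal A(P)$.*

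*Proof.* Let $A\in\mathcal A(P)$ and let $E\subset H^1_0(P)$ be finite-dimensional. Choose an orthonormal basis of $E$ with $(Ae_i,e_j)=a_i\delta_{ij}$, and orthonormal vectors $f_i\in H^1_0(P)$ orthogonal to $E$. Let $W$ be the orthogonal complement in $H_0^1(P)$ of the vectors $\sqrt{1-a_i}\,e_i+\sqrt{a_i}\,f_i$. Then $(\Pi_We_i,e_j)=a_i\delta_{ij}$. Now let $E$ increase to a dense subspace. ∎

**Lemma 2.2.** *Let $\mathcal T$ and $\mathcal T_j$ be meshes in $D$. Suppose that each triangle of $\mathcal T$ is the limit of a triangle of $\mathcal T_j$, and that the total area of the other triangles of $\mathcal T_j$ tends to zero. Then (M2) holds for $V(\mathcal T_j)$ and $V(\mathcal T)$.*

*Suppose in addition that there are simplicial maps $\phi_j:\mathcal T_j\to\mathcal T$ with uniformly bounded derivatives, which map boundary to boundary and the vertices of the converging triangles to their limits. Then (M1) holds as well.*

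*Proof.* A weak accumulation point is a polynomial of degree at most $k$ on each triangle of $\mathcal T$ and vanishes outside $\Omega_{\mathcal T}$. Since it belongs to $H^1(\mathbb R^2)$, it is continuous. This gives (M2).

For $u\in V(\mathcal T)$, the functions $u\circ\phi_j$ belong to $V(\mathcal T_j)$. Their gradients are uniformly bounded and converge in measure to $\nabla u$, which gives (M1). ∎

## 3 Discrete Shape Optimization Problems Under Refinement

### 3.1 The Penalized Problem

Let $r\in L^2(D)$, and let $J:H\to\mathbb R$ be weakly sequentially continuous. Examples are the objective $\int y\,dx$ of [12] and $L^2$ tracking functionals. On level $n$ we consider
$$
\begin{aligned}
&\text{Minimize}\quad J(y)+\varphi_n(Q)\quad\text{w.r.t.}\quad Q\in\mathcal M_n,\ \Omega_Q\subset D,\ y\in V(Q)\\
&\text{s.t.}\quad (y,v)=\int r\,v\,dx\quad\text{for all }v\in V(Q).
\end{aligned}\tag{3.1}
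$$
Its infimum is denoted by $m_n$. If $y_\Omega\in H^1_0(\Omega)$ is the exact solution of $-\Delta y=r$ on an open set $\Omega$, then the discrete state is $y_Q=\Pi_Qy_D$.

The penalty is that of [12]:
$$\varphi_n(Q)=\alpha_1^n\,\Theta(Q)+\frac{\alpha_2^n}{|\Omega_Q|}+\alpha_3^n\,\mathcal R(Q)+\frac{\alpha_4^n}{2}\|Q-Q^n_{\rm ref}\|_F^2 .\tag{3.2}$$
Here $\Theta$ is the mean over all triangles of the quality measure
$$K_T=\frac{E_0^2+E_1^2+E_2^2}{4\sqrt3\,|T|}\ge1,$$
where $E_0,E_1,E_2$ are the edge lengths. The term $\mathcal R$ is the sum of $1/\operatorname{dist}(q,e)$ over all boundary vertices $q$ and non-incident boundary edges $e$, divided by the product of the numbers of boundary vertices and boundary edges. We use the Euclidean distance where [12] uses a smoothed one.

We assume that the weights are non-negative and satisfy
$$\sup_n\,(\alpha_1^n+\alpha_2^n)<\infty,\qquad n\,\alpha_3^n\to0,\qquad 4^n\alpha_4^n\to0.\tag{3.3}$$
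Along the refinements of a fixed mesh other than the reference mesh, $\Theta$ and the area are constant, $\mathcal R$ grows like $n$, and $\|Q-Q_{\rm ref}^n\|_F^2$ grows like $4^n$. The last two conditions therefore say precisely that the last two terms put no cost on such a shape in the limit. The quality weight $\alpha_1^n$ may be zero or any fixed constant.

Finally, we set $\theta=\inf_n\inf_{\mathcal M_n}\Theta$. This is the best mean quality that the connectivity permits.

### 3.2 The Continuum Limit

Let
$$\mathcal B=\Big\{v\in H^1_0(D):\int_D|\nabla v|^2\,dx\le\int_D r\,v\,dx\Big\}.$$
This is the closed ball in $H$ with center $y_D/2$ and radius $\|y_D\|/2$.

**Theorem 3.1.** *Suppose that (3.3) holds. Then, for every reference mesh and every degree $k$,*
$$m_n-\alpha_1^n\theta-\frac{\alpha_2^n}{|D|}\ \longrightarrow\ \min_{v\in\mathcal B}J(v).$$
*If $Q_n$ is feasible for (3.1) with value $m_n+o(1)$, then $J(y_{Q_n})\to\min_{\mathcal B}J$, and every weak accumulation point of $y_{Q_n}$ minimizes $J$ over $\mathcal B$.*

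*If $\alpha_3^n=0$, the same holds when all angles are constrained to be at least $\vartheta_n$, for any sequence $\vartheta_n\to0$.*

The proof is completed in Section 6. We first draw the consequence for the model problem.

**Corollary 3.2.** *Let $J(y)=\int y\,dx$. Let $w_D\in H$ solve $-\Delta w_D=1$, and put $\kappa=\|y_D\|/\|w_D\|$. Then the states in Theorem 3.1 satisfy*
$$y_{Q_n}\to v^*:=\tfrac12(y_D-\kappa w_D)\ \text{ strongly in }H,\qquad \int y_{Q_n}\,dx\to\frac12\Big(\int y_D\,dx-\|y_D\|\,\|w_D\|\Big).$$
*Unless $|r|$ is constant almost everywhere, this value is strictly smaller than the infimum of $\int y_\Omega\,dx$ over all open sets $\Omega\subset D$.*

*Proof.* We have $J(v)=(v,w_D)$. This functional has the unique minimizer $v^*$ on the ball $\mathcal B$, and all its minimizing sequences converge strongly.

Each $y_\Omega$ belongs to $\mathcal B$. If the two infima were equal, some sequence $y_{\Omega_j}$ would therefore converge strongly to $v^*$. Testing its equations with $\chi y_{\Omega_j}$, where $\chi\in C_c^\infty(D)$, gives $(v^*,\chi v^*)=\int r\chi v^*\,dx$ in the limit. Since $-\Delta v^*=(r-\kappa)/2$, it follows that $(r+\kappa)v^*=0$ almost everywhere.

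Moreover, $v^*\in H^2_{\rm loc}(D)$, so $\Delta v^*=0$ and hence $r=\kappa$ almost everywhere on $\{v^*=0\}$. Thus $|r|=\kappa$ almost everywhere. ∎

The polynomial right-hand side used in the experiments of [12] therefore has a gap on every hold-all. For positive, non-constant $r$ even the sign is wrong: every shape has a non-negative objective, while the discrete limit is negative. All integrals in (3.1) are exact, so quadrature error plays no role.

### 3.3 All Limits of Galerkin Projections

The same construction gives the following result on finite element spaces.

**Theorem 3.3.** *For an operator $A\in\mathcal L(H)$, the following statements are equivalent.*

*(i) $A\in\mathcal A(\Omega_{\rm ref})$.*

*(ii) There exist $Q_n\in\mathcal M_n$ whose maximal vertex displacement from $Q^n_{\rm ref}$ tends to zero and for which $\Pi_{Q_n}\to A$ in the weak operator topology.*

The mesh size tends to zero in (ii). If $A$ is a projection, the convergence is automatically strong. Hence every closed subspace of $H^1_0(\Omega_{\rm ref})$ is a Mosco limit of the spaces $V(Q_n)$ for such a sequence.

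## 4 Meshes Which Impose Arbitrary Linear Constraints

In this section the connectivity is unrestricted.

### 4.1 Rod Systems

**Definition 4.1.** A *rod system* in a polygon $\Omega$ is a finite sequence $R=(R_1,\dots,R_s)$ of closed segments in $\overline\Omega$ with two properties. Each rod meets $\partial\Omega$ in finitely many points. For $i<j$, the intersection $R_i\cap R_j$ is empty or an endpoint of $R_j$.

A Lipschitz function is *admissible* if it vanishes outside $\Omega$ and is a polynomial of degree at most $k$ on each rod. The closure in $H$ of the admissible functions is denoted by $W(\Omega,R)$.

The next lemma is a version of the locking effect of [2, 13]. For the related view of hanging nodes as flat triangles, see [18].

**Lemma 4.2.** *Let $\overline\Omega\subset D$, and let all rods of $R$ be shorter than $\delta$. Then $\Pi_{W(\Omega,R)}$ is a limit of projections $\Pi_{\mathcal T_j}$, where all triangles have diameter less than $\delta$. The domains $\Omega_{\mathcal T_j}$ are images of $\Omega$ under piecewise affine homeomorphisms tending to the identity in $W^{1,\infty}$.*

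*Proof.* Take a mesh $\mathcal T$ of $\Omega$ in which every rod is a union of at least two edges, and let $V(\mathcal T,R)$ consist of the admissible functions in $V(\mathcal T)$. The Lagrange interpolant of an admissible function belongs to this space. Under uniform refinement, the gradients of the interpolants stay bounded and converge almost everywhere. Thus $\Pi_{V(\mathcal T,R)}\to\Pi_{W(\Omega,R)}$. We may therefore fix a fine mesh $\mathcal T$ and remove the rods one at a time, starting with the last.

The relative interior of $R_s$ meets no other rod. Choose coordinates with $R_s=[0,\ell]\times\{0\}$ and cut the mesh along $R_s$. Each vertex $(t,0)$ with $0<t<\ell$ now has an upper and a lower copy, which we move to $(t,\pm\varepsilon t(\ell-t))$. If this vertex lies on $\partial\Omega$, the exterior sector is on one side of the rod, and its apex moves with the copy on that side.

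The opening is a convex polygon. Triangulate it by a fan from $(0,0)$, so that $R_s$ becomes a single edge. For small $\varepsilon$ we obtain a mesh $\mathcal T_\varepsilon$, with triangles of diameter less than $\delta$, in which $R'=(R_1,\dots,R_{s-1})$ is unchanged.

We claim that $V(\mathcal T_\varepsilon,R')$ converges to $V(\mathcal T,R)$. Let $u\in V(\mathcal T,R)$. Transport $u$ with the old triangles, and extend it into the opening by $(t,t')\mapsto u(t,0)$. Since the vertices moved vertically, this defines an element of $V(\mathcal T_\varepsilon,R')$. These elements converge to $u$, so (M1) holds.

Every element of $V(\mathcal T_\varepsilon,R')$ is a polynomial of degree at most $k$ on all of $R_1,\dots,R_s$. Traces on segments are weakly continuous, so Lemma 2.2 gives (M2). Induction on $s$ completes the proof. ∎

### 4.2 Construction of the Mechanism

**Proposition 4.3.** *Let $P$ be a polygon with $\overline P\subset D$, let $A\in\mathcal A(P)$, and let $\delta>0$. There is a mesh $\mathcal T$ with $\overline\Omega_{\mathcal T}\subset D$ and triangles of diameter less than $\delta$ such that*
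$$d(\Pi_{\mathcal T},A)<\delta,\qquad|\Omega_{\mathcal T}|>|P|-\delta .$$
*Moreover, there is a homeomorphism $\Phi:\overline\Omega_{\mathcal T}\to\overline P$ which preserves the orientation and the outer boundary and moves points by less than $\delta$.*

The idea is that a polynomial on a rod is determined by its values at $k+1$ points, however close together these are. Attaching $k+1$ new rods near the end of a rod therefore passes on all its information exactly. At the same time, the attachment acts almost like a hinge, so a piecewise affine function needs only a small correction to become admissible. In this way we carry the values which enter a constraint to the boundary, where a chain of levers sums them.

*Proof.* We proceed in six steps.

**Step 1: Reduction to constraints on segments.** By Lemma 2.1 we may assume that $A=\Pi_W$, where $W$ is the common kernel of linearly independent bounded functionals $\nu_1,\dots,\nu_m$ on $H^1_0(P)$. The projection depends continuously on these functionals.

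Choose disjoint dense sets $Y_1,\dots,Y_m\subset\mathbb R$. The integrals over closed horizontal segments in $P$ with height in $Y_i$ span a dense subspace of the dual space. Indeed, such an integral depends continuously on the height, so a function annihilated by all of them is zero. We may thus assume that
$$\nu_i(v)=\int_{\Sigma_i}g_i\,v\,ds ,$$
where $g_i$ is bounded, $\Sigma_i\subset P$ is a finite union of disjoint closed segments, and the sets $\Sigma_i$ are pairwise disjoint.

Join the segments of $\Sigma_1$ to each other and to one point of $\partial P$ by polygonal arcs, forming a tree which avoids the other $\Sigma_i$. Such a tree does not disconnect $P$, so we can continue with $\Sigma_2$, and so on. Thickening the trees gives polygons $U_i\subset P$ with disjoint closures such that $\Sigma_i\subset U_i$ and $\partial U_i$ shares a segment with $\partial P$.

The compactly supported, piecewise affine functions in $W$ are dense in $W$, because $W$ has finite codimension. Fix finitely many of them, $u_1,\dots,u_N$. We will construct polygons $\Omega_\eta\subset P$ and rod systems $R_\eta$ such that
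$$W(\Omega_\eta,R_\eta)\subset W,\qquad \operatorname{dist}\big(u_j,W(\Omega_\eta,R_\eta)\big)\le C\sqrt\eta .\tag{4.1}$$
Constants in this proof are independent of the small parameter $\eta$.

Take a mesh of $P$ which resolves all $U_i$ and $\Sigma_i$ and on whose triangles all $u_j$ are affine. Refine it until its diameters are much smaller than $\delta$ and all $u_j$ vanish on the triangles touching $\partial P$. Steps 2 to 4 are carried out separately in each $U_i$.

**Step 2: The configuration for $\eta=0$.** The edges contained in $\Sigma_i$ are the first rods, called *sensors*. Assign each sensor to one adjacent triangle, and mark $k+1$ distinct interior points on it.

Choose a *root* triangle in $U_i$ with an edge on $\partial P$. Since $U_i\setminus\Sigma_i$ is connected, the dual graph of the triangles in $U_i$ has a spanning tree which crosses no sensor. The *exit* of a triangle is its edge leading towards the root. The exit of the root is the chosen edge on $\partial P$.

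Process the triangles from the leaves to the root. A triangle has two kinds of *sources*, located in the relative interiors of its non-exit edges. A marked point of a sensor assigned to the triangle emits one rod. The end of a rod arriving from a neighboring triangle emits $k+1$ rods, the *children* of that rod.

Lead the new rods to distinct interior points of the exit, in the order in which their sources appear along the two other edges. They then meet only at common sources. The source of a rod is called its *head*, and the other end its *tail*. The new rods in the root are called *final*.

**Step 3: Separating the children.** Consider a non-final rod from Step 2, other than a sensor. Let $\tau$ be the unit vector from its tail to its head. Number the unit directions $\tau_0,\dots,\tau_k$ of its children so that the angles $\angle(\tau,\tau_j)\in(0,\pi]$ are non-increasing.

The directions are distinct. Hence $\tau_j\ne-\tau$ for $j\ge1$, and for $l<j$ the vector $\tau_l$ lies outside the convex cone generated by $\tau$ and $\tau_j$. By compactness,
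$$|-t_1\tau_l+t_2\tau+t_3\tau_j|\ge c\,(t_1+t_2+t_3)\qquad\text{for }l<j\text{ and }t_1,t_2,t_3\ge0.\tag{4.2}$$
This inequality persists under small changes of the directions.

For $\eta>0$ we keep all tails fixed and move the heads, in the order of construction. If a rod has tail $x$ and current head $a$, the head of its $j$-th child is placed at $x+j\eta(a-x)$.

Let $v$ be continuous on the non-final rods and a polynomial of degree at most $k$ on each. Then $\nu_i(v)$ is a linear combination of the values at the marked points. The value at the head of a non-final rod is in turn a linear combination of the values at the heads of its children. Consequently,
$$\nu_i(v)=\sum_{l=1}^M c_l\,b_l,\tag{4.3}$$
where $b_1,\dots,b_M$ are the values of $v$ at the heads of the final rods, and $M\ge2$. The coefficients $c_l$ depend on $\eta$ but not on $v$.

**Step 4: Summation at the boundary.** Picture the exit of the root as horizontal, with the root above it. Choose a horizontal line $\Lambda$ between the exit and the sources. For $\eta=0$ the final rods cross $\Lambda$ at points $z_1,\dots,z_M$, numbered from left to right. They divide the part of the root below $\Lambda$ into $M+1$ convex quadrilaterals. Shorten the final rods so that they end halfway between $\Lambda$ and the exit.

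Parametrize the $l$-th final rod affinely, with its head at $t=1$ and $z_l$ at $t=0$. We keep the same parameter interval for $\eta>0$, so that $z_l$ moves with the rod. Let $z_l'$ be the point with parameter $\gamma_l\in[-\eta,\eta]$, to be chosen below. For $l=2,\dots,M$ add the rod $[z_{l-1},z_l']$, called a *link*.

The following points are called *pivots*:

- $k-1$ distinct interior points with fixed negative parameters on each final rod;
- the $k$ points which divide each link into equal parts;
- the points $z_1'$ and $z_M$.

For $\eta=0$, assign a pivot of the first kind to the quadrilateral on its right, and one of the second kind to the quadrilateral below it. Assign $z_1'$ and $z_M$ to the leftmost and rightmost quadrilaterals. In each quadrilateral, join the assigned pivots to interior points of the bottom side by disjoint segments. Widen these to thin, disjoint, closed triangles with their apexes at the pivots and their bases on the exit.

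For $\eta>0$ the apexes of these *notches* move with the pivots. We let $\Omega_\eta$ be $P$ with the notches of all $m$ roots removed.

We now determine when given head values $b_l$ can be extended continuously to the final rods and links by polynomials of degree at most $k$ which vanish at the pivots. Let $\omega_l$ be the polynomial of degree $k-1$ which vanishes at the pivots of the first kind on the $l$-th rod and satisfies $\omega_l(0)=1$. With $\zeta_l$ denoting the value at $z_l$, the polynomial on that rod must be
$$p_l(t)=\omega_l(t)\Big((1-t)\zeta_l+\frac{t\,b_l}{\omega_l(1)}\Big).$$
By the symmetry of its pivots, a link imposes exactly the relation $p_l(\gamma_l)=(-1)^k\zeta_{l-1}$. The pivot $z_1'$ imposes the same relation for $l=1$ with $\zeta_0=0$, and the pivot $z_M$ imposes $\zeta_M=0$. The relations read
$$\zeta_l=a_l\zeta_{l-1}-\beta_lb_l,\qquad a_l=\frac{(-1)^k}{(1-\gamma_l)\,\omega_l(\gamma_l)},\qquad \beta_l=\frac{\gamma_l}{(1-\gamma_l)\,\omega_l(1)} .\tag{4.4}$$
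Thus an extension exists if and only if $\sum_l\beta_l\big(\prod_{j>l}a_j\big)b_l=0$.

For small $\eta$ we have $\frac12\le|a_l|\le2$, and $\beta_l$ ranges over a neighborhood of zero as $\gamma_l$ ranges over $[-\eta,\eta]$. For a sufficiently small $\lambda>0$ we can therefore choose $\gamma_M,\dots,\gamma_1$, in this order, so that
$$\beta_l\prod_{j>l}a_j=\lambda c_l\qquad\text{for all }l.$$
With this choice, *the extension exists if and only if $\sum_lc_lb_l=0$*. By (4.4) it is then bounded by $C\max_l|b_l|$.

**Step 5: A uniform geometric estimate.** Let $F_\eta$ be the union of all rods and $\partial\Omega_\eta$. It consists of a fixed number of segments, each within $O(\eta)$ of a non-degenerate limit segment. Two segments with disjoint limits stay at distance at least $c$ from each other.

If the limits of two segments intersect, we claim that points $x,x'$ on them are joined in $F_\eta$ by a path of length at most $C|x-x'|$. There are three cases.

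1. The segments are attached to each other at one point. The angles there are bounded below, so the path through that point works. For a rod and its $j$-th child with $j\ge1$, this uses $\tau_j\ne\pm\tau$.
2. They are children of the same rod. The path along the parent works by (4.2).
3. They are attached to a final rod at $z_l'$ from the left and at $z_l$ from the right. Both are uniformly transversal to that rod. The component of $x-x'$ normal to the rod therefore controls $|x-z_l'|+|x'-z_l|$. The triangle inequality then controls $|z_l-z_l'|$.

The same estimates exclude unintended intersections. Hence, for small $\eta$, the set $\Omega_\eta$ is a polygon, and the rods in their order of construction form a rod system $R_\eta$ in it.

**Step 6: Proof of (4.1).** An admissible function vanishes at the pivots. By Step 4 and (4.3), it is annihilated by every $\nu_i$. This proves the inclusion in (4.1).

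Let $u$ be one of $u_1,\dots,u_N$. We define a function $\tilde u$ on $F_\eta$ as follows. On the sensors, $\tilde u=u$. On each other non-final rod of Step 2, $\tilde u$ is affine, equals $u$ at the tail, and takes the already defined value at the head. By (4.3), the resulting values $b_l$ satisfy $\sum_lc_lb_l=\nu_i(u)=0$. Step 4 therefore extends $\tilde u$ to the final rods and links. On $\partial\Omega_\eta$ we set $\tilde u=0$.

For $\eta=0$ each rod lies in one triangle, where $u$ is affine. Induction in the order of construction gives $|\tilde u-u|\le C\eta$ on the non-final rods. Since $u$ vanishes on the roots, we get $|b_l|\le C\eta$. Hence $\psi=\tilde u-u$ satisfies $|\psi|\le C\eta$ on all of $F_\eta$. Moreover, $\psi$ is $C$-Lipschitz on each segment, and so it is $C$-Lipschitz on $F_\eta$ by Step 5.

Extend $\psi$ to the plane with the same two bounds. Multiply it by $(1-\operatorname{dist}(\cdot,F_\eta)/\eta)_+$ and set it to zero outside $\Omega_\eta$. The resulting function $\tilde\psi$ is $C$-Lipschitz and is supported in a set of area $O(\eta)$. Therefore $\|\tilde\psi\|\le C\sqrt\eta$. Since $u+\tilde\psi$ is admissible, (4.1) follows.

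Taking $N$ large and then $\eta$ small, (4.1) makes $\Pi_{W(\Omega_\eta,R_\eta)}$ as close to $\Pi_W$ as we wish. The rods are shorter than $\delta$. The polygon $\Omega_\eta$ differs from $P$ only in the $m$ roots, which can be taken arbitrarily small, and it is mapped onto $P$ by a homeomorphism which is the identity elsewhere. Lemma 4.2 now gives the assertion. ∎

## 5 Meshes with Prescribed Connectivity

We next show that a sufficiently refined complex can imitate any mesh of the same topology.

**Definition 5.1.** Let $\Delta$ be the oriented complex of a mesh, and let $\mathcal T$ be another mesh. A *coloring of $\Delta$ by $\mathcal T$* is a map from the vertices of $\Delta$ onto those of $\mathcal T$ with the following properties.

1. Each color class spans a connected subgraph.
2. For each edge $vw$ of $\mathcal T$, some edge of $\Delta$ has the colors $v$ and $w$.
3. The boundary curves correspond bijectively, outer to outer. Along each boundary curve of $\Delta$, the colors run once through the corresponding curve of $\mathcal T$, in the same sense.

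**Proposition 5.2.** *Let $\Delta$ be colored by $\mathcal T$, where $\overline\Omega_{\mathcal T}\subset D$. Then there are meshes $\mathcal T_j$ with oriented complex $\Delta$ and the same outer boundary cycle as $\Delta$ such that each vertex tends to its color, $|\Omega_{\mathcal T_j}|\to|\Omega_{\mathcal T}|$, and $\Pi_{\mathcal T_j}\to\Pi_{\mathcal T}$.*

The proof uses edge contractions and is given in Appendix A. Colorings are provided by a standard construction of graph minors.

**Lemma 5.3.** *Let $\mathcal S,\mathcal T$ be meshes, and let $\Phi:\overline\Omega_{\mathcal T}\to\overline\Omega_{\mathcal S}$ be a homeomorphism preserving the orientation and the outer boundary. Every sufficiently fine uniform refinement of $\mathcal S$ has a coloring by $\mathcal T$ in which each vertex of color $v$ lies within $C_{\mathcal S}\max_{T\in\mathcal T}\operatorname{diam}\Phi(T)$ of $\Phi(v)$.*

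*If $ab$ is a boundary edge and $\Phi(a),\Phi(b)$ are vertices of $\mathcal S$, they can be given the colors $a,b$, with only these two colors occurring on $\Phi(ab)$.*

*Proof.* For each vertex $v$ of $\mathcal T$, let $\hat v$ be a vertex of the refinement nearest to $\Phi(v)$. If $v$ is a boundary vertex, choose $\hat v$ among the boundary vertices.

Parametrize each edge $vw$ over $[0,1]$, and approximate the arc $\Phi(vw)$ uniformly by an edge walk from $\hat v$ to $\hat w$. For a boundary edge use the boundary path. Erase loops, and color the remaining vertices by $v$ or $w$ according to whether their parameter is at most $\frac12$ or larger.

Closed half-edges of different colors which belong to different edges are disjoint. On fine refinements no vertex therefore receives two colors, and the three required properties hold on the colored set.

Give each remaining vertex the color of a neighbor which is closer to this set in the graph distance. The graph distance times the mesh size is comparable to the Euclidean distance, with constants depending only on $\mathcal S$. This yields the stated bound. ∎

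*Proof of Theorem 3.3.* Assume (ii). Then $A$ is self-adjoint with $0\le A\le I$. Every function in its range vanishes outside $\overline\Omega_{\rm ref}$ and hence belongs to $H^1_0(\Omega_{\rm ref})$. This is (i).

Assume (i). Apply Proposition 4.3 with $P=\Omega_{\rm ref}$, then Lemma 5.3, Proposition 5.2 and (F2). For every $\delta>0$ and all sufficiently large $n$, we obtain $Q_n\in\mathcal M_n$ with displacement at most $C\delta$ and $d(\Pi_{Q_n},A)<2\delta$. Letting $\delta$ tend to zero slowly gives (ii). ∎

## 6 Meshes of Almost Optimal Quality

The meshes constructed so far may have a very large penalty. We now realize the mechanism with a fixed number of triangles and shrink all other triangles almost conformally.

**Proposition 6.1.** *Let $A\in\mathcal A(D)$ and $\varepsilon>0$. There is a constant $C$ with the following property. For all large $n$ there are $Q_n',Q_n''\in\mathcal M_n$ with domains in $D$, both of which satisfy*
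$$d(\Pi_Q,A)<\varepsilon,\qquad|\Omega_Q|>|D|-\varepsilon,\qquad\Theta(Q)<\theta+\varepsilon .$$
*In addition, $\mathcal R(Q_n')\le Cn$, and all triangles of $Q_n''$ satisfy $K_T\le C$.*

*Proof.* **Step 1: A lattice patch.** Choose a mesh $Q^*$ in one of the manifolds with $\Theta(Q^*)<\theta+\varepsilon/2$, and call its domain $\Omega^*$. Its uniform refinements $Q_n^*\in\mathcal M_n$ have the same value of $\Theta$.

Identify the plane with $\mathbb C$ so that $0$ is the midpoint of an outer boundary edge and $\Omega^*$ coincides with the lower half-plane near $0$. With $h=2^{-n}$, the vertices of $Q_n^*$ near $0$ are the points $h(pe_1+qe_2)$ with integers $p$ and $q\ge0$. Here $e_1>0$, $\operatorname{Im}e_2<0$, and the edges have the directions $e_1$, $e_2$ and $e_1-e_2$.

For a power of two $s$, to be fixed in Step 2, consider the triangle and the trapezoid
$$X=\{p\ge0,\ q\ge0,\ p+q\le s\},\qquad Z=\{p\ge-1,\ 0\le q\le s+1,\ p+q\le s+1\}.$$
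Let $B$ be the edge path formed by the three sides of $Z$ other than $q=0$. The vertices of $Z$ are those of $X$ and those of $B$. Collapsing $B$ to a vertex $o$ turns $Z$ into a complex $\Delta^*$. It consists of $X$ and the cone from $o$ over the two sides of $X$ other than $q=0$.

Let $\Gamma$ be the open cone generated by $-e_2$ and $e_1-e_2$. It does not depend on $s$. Each of its directions points strictly inward across all three sides of $B$.

**Step 2: The active part.** For a large rectangle $P$ with $\overline P\subset D$, the operator $\Pi_{H_0^1(P)}A\Pi_{H_0^1(P)}$ belongs to $\mathcal A(P)$ and is close to $A$. Proposition 4.3 gives a simply connected mesh $\mathcal T$ with $d(\Pi_{\mathcal T},A)<\varepsilon/4$ and $|\Omega_{\mathcal T}|>|D|-\varepsilon/4$.

Let $b$ be an extreme point of the convex hull of $\mathcal T$, and let $ab$ be a boundary edge. Attach an exterior triangle $abo$ in $D$, with $o$ close to a fixed point on the prolongation of $ab$ beyond $b$. Its area and its angle at $o$ can be made arbitrarily small. We take this angle smaller than the opening of $\Gamma$. The enlarged mesh $\mathcal T^+$ satisfies $V(\mathcal T)\subset V(\mathcal T^+)$, so Lemma 2.2 allows us to keep $\Pi_{\mathcal T^+}$ close to $\Pi_{\mathcal T}$.

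Choose an orientation-preserving homeomorphism of $\overline\Omega_{\mathcal T}$ onto a triangle which maps $ab$ onto two of its sides. For large $s$, Lemma 5.3 gives a coloring of $X$ by $\mathcal T$ in which the two coned sides have only the colors $a$ and $b$. Setting $o\mapsto o$ extends it to a coloring of $\Delta^*$ by $\mathcal T^+$.

Proposition 5.2 now yields a mesh $\mathcal T^*$ with complex $\Delta^*$ such that
$$\overline\Omega_{\mathcal T^*}\subset D,\qquad d(\Pi_{\mathcal T^*},A)<\varepsilon/2,\qquad|\Omega_{\mathcal T^*}|>|D|-\varepsilon/2 .$$
All neighbors of $o$ are close to $a$ or $b$. We can thus choose Cartesian coordinates on $D$ in which $o=0$ and these neighbors lie in $\Gamma$. From now on $s$ and $\mathcal T^*$ are fixed.

**Step 3: The passive part.** Choose $\rho_0>0$ so that the open disc with center $\mathrm i\rho_0$ and radius $\rho_0$ misses $\Omega^*$. For a large constant $L$ and $Lh\le\rho\le\rho_0$, consider the Möbius map
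$$\mu(z)=\frac{z}{1+\mathrm iz/\rho}=-\mathrm i\rho+\frac{\rho^2}{z-\mathrm i\rho}.$$
It takes $\overline\Omega{}^*$ into the closed disc with center $-\mathrm i\rho$ and radius $\rho$.

Let $f$ be the piecewise affine map on $Q_n^*$ which fixes the vertices of $Z$ and agrees with $\mu$ at all other vertices. On $\Omega^*$ we have $|\mu''/\mu'|\le2/\rho\le2/(Lh)$, and on $Z$ we have $|\mu(z)-z|\le Ch/L$. Consequently, on each triangle,
$$Df=\mu'\,\big(I+O(1/L)\big),\qquad f+\mathrm i\rho=(\mu+\mathrm i\rho)\big(1+O(1/L)\big).$$
Since $(\mu^{-1})'(w)=-\rho^2/(w+\mathrm i\rho)^2$, this gives $D(\mu^{-1}\circ f)=I+O(1/L)$.

The inner distance of $\Omega^*$ is comparable to the Euclidean one. For large $L$, the map $\mu^{-1}\circ f-\mathrm{id}$ therefore has Lipschitz constant at most $\frac12$, and $f$ is an orientation-preserving embedding. Its image lies in the closed lower half-plane, within distance $2\rho$ of $0$. It changes each $K_T$ by a factor $1+O(1/L)$. We fix $L$ so large that the mean quality remains below $\theta+3\varepsilon/4$.

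**Step 4: Gluing.** For small $\sigma>0$, define $Q$ by placing the vertices of $X$ as in $\mathcal T^*$ and every other vertex $z$ at $(\sigma/\rho)f(z)$. The triangles outside $Z$ are called *passive*. They lie within distance $2\sigma$ of $o$. The path $B$ becomes a scaled copy $B'$, with edge lengths of order $\ell=\sigma h/\rho\le\sigma$.

The triangles of $Z$ outside $X$ are of two types. Those with one vertex on $B$ converge to triangles of $\mathcal T^*$ as $\sigma\to0$. Those with two vertices on $B$ have their long edges in directions from a fixed compact subset of $\Gamma$. They are therefore positively oriented, and their heights are at least $c\ell$.

The boundary of the image of $Z$ is a simple closed curve. It is obtained from the boundary of $\mathcal T^*$ by replacing $o$ with $B'$, from whose ends the two adjacent edges diverge. By (F1), $Z$ is embedded.

Both types of triangles lie in $B'+(\Gamma\cup\{0\})$, and this set meets the passive triangles only in $B'$. The triangles of $X$ stay away from $o$. Thus $Q$ is a mesh in $D$. Its holes are enclosed by the small passive part, so its outer boundary cycle is unchanged, and $Q\in\mathcal M_n$ by (F2).

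Sending all vertices outside $X$ to $o$ defines a simplicial map onto $\mathcal T^*$. Its derivative is uniformly bounded, since the vertices of $B'$ move by $O(\ell)$ and the map is constant on the passive triangles. By Lemma 2.2, $\Pi_Q\to\Pi_{\mathcal T^*}$ as $\sigma\to0$. This holds along arbitrary choices of $n$ and $\rho$, hence uniformly in them. We fix $\sigma$ so small that the first two asserted inequalities hold.

**Step 5: The penalty.** The patch $Z$ has a fixed number of triangles, and these satisfy $K_T\le C/\ell\le C/h$. There are at least $ch^{-2}$ triangles in total. Hence $\Theta(Q)\le\theta+3\varepsilon/4+O(h)$.

Let $Q_n''$ correspond to $\rho=Lh$. Then $\ell=\sigma/L$ is independent of $n$, so all $K_T$ are bounded.

Let $Q_n'$ correspond to $\rho=\rho_0$. Then $f$ is bi-Lipschitz uniformly in $n$. A passive boundary vertex and a passive boundary edge which are $j$ steps apart have distance at least $cjh$, and different boundary curves have distance at least $c$. These pairs contribute $O(nh^{-2})$ to the sum defining $\mathcal R$.

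The remaining $O(h^{-1})$ pairs involve a vertex of $X$. Their distances are at least $ch$, because the two boundary edges leaving $B'$ enter the upper half-plane transversally. They contribute $O(h^{-2})$. After normalization, $\mathcal R(Q_n')\le Cn$. ∎

*Proof of Theorem 3.1.* Every discrete state satisfies $\|y_Q\|^2=\int r\,y_Q\,dx$ and thus belongs to $\mathcal B$. Since $\varphi_n\ge\alpha_1^n\theta+\alpha_2^n/|D|$, we have
$$m_n-\alpha_1^n\theta-\alpha_2^n/|D|\ge\min_{\mathcal B}J .$$
The minimum exists because $\mathcal B$ is weakly compact.

Let $v$ be a minimizer. Put $A=0$ if $v=0$, and otherwise
$$Au=\frac{(u,v)}{(y_D,v)}\,v .$$
Since $\|v\|^2\le(y_D,v)$, we have $A\in\mathcal A(D)$ and $Ay_D=v$. The map $A'\mapsto J(A'y_D)$ is continuous with respect to $d$.

Insert the meshes $Q_n'$ of Proposition 6.1 into (3.1). By (3.3), the last two terms of the penalty tend to zero, because there are $O(4^n)$ vertices and all lie in $\overline D$. Letting first $n\to\infty$ and then $\varepsilon\to0$ gives the matching upper bound. Under the angle constraint we use $Q_n''$ instead, which is feasible for all large $n$.

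For almost minimizers, the lower bound on $\varphi_n$ now forces $J(y_{Q_n})\to\min_{\mathcal B}J$. The statement on accumulation points follows from the weak continuity of $J$. ∎

## 7 Conclusions and Outlook

When all vertex positions are optimized, a planar mesh can encode an arbitrary subspace of $H^1_0$ in addition to a shape. As a result, the state equation relaxes under refinement to the single inequality $\int|\nabla y|^2\le\int ry$. A fixed weight on the mean quality does not change this limit, and neither does a higher polynomial degree. Proposition 6.1 also shows that a sufficiently small *fixed* lower bound on the angles leaves a gap in Corollary 3.2.

These statements concern global minimizers. They give no rate of convergence and make no prediction about the iterates of a descent method, which may remain near well-resolved shapes. The limit for weights outside (3.3) is not determined here. Finally, the levers of Section 4 rest on reentrant corners created by moving the boundary, so our argument does not describe the possible limits on a fixed polygon.

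## Appendix A. Proof of Proposition 5.2

Complete $\Delta$ and $\mathcal T$ to simplicial spheres $\hat\Delta$ and $\hat{\mathcal T}$ by attaching a cone to each boundary curve. Color each cone vertex by the corresponding cone vertex. Properties 1 and 2 of Definition 5.1 continue to hold, and the cone vertices form singleton classes.

We use three standard facts; see [14]. The graph of a simplicial sphere is 3-connected. It determines the faces. If the sphere has more than four vertices, contracting an edge which lies in no separating 3-cycle gives another simplicial sphere.

**Step 1: Contraction.** We claim that, unless the coloring is injective, some monochromatic edge lies in no separating 3-cycle.

Consider a separating 3-cycle $\mathcal C$ containing a monochromatic edge. It carries at most two colors. The classes of all other colors avoid $\mathcal C$, and their union is non-empty and connected because $\hat{\mathcal T}$ is 3-connected. They therefore lie on one side of $\mathcal C$. Call the opposite side its inside.

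If such cycles exist, choose one with the fewest vertices inside. A vertex inside has one of the colors of $\mathcal C$, so it is incident to a monochromatic edge $e$. A separating 3-cycle through $e$ would lie in the closed inside of $\mathcal C$ and would have fewer vertices inside. Thus $e$ lies in no separating 3-cycle, which proves the claim.

Contract such edges until the coloring is bijective. The resulting sphere contains all edges of $\hat{\mathcal T}$, and by Euler's formula it has no others. It is therefore isomorphic to $\hat{\mathcal T}$. The isomorphism preserves the orientation, because the contractions preserve the cyclic order of the colors around each cone vertex.

**Step 2: Reversing a contraction.** It remains to show that each contraction can be undone geometrically, with an arbitrarily small change of the vertex positions, the area and the projection. Undoing it means splitting a vertex $v$ into $v$ and $v'$. Two neighbors $a,b$ determine two sectors at $v$. The triangles of one sector are reattached to $v'$, and the triangles $vv'a$ and $vv'b$ are inserted.

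Suppose first that $v$ is an interior vertex of the current mesh. Place $v'$ at distance $\varepsilon$ from $v$ on the bisector of the reattached sector. The bisector makes an angle in $(0,\pi)$ with both $va$ and $vb$. Hence the two new triangles are positively oriented and have heights at least $c\varepsilon$. For small $\varepsilon$, (F1) applied to the star of $v$ shows that we obtain a mesh.

If $v$ is a boundary vertex, first fill its exterior sector with a fan of auxiliary triangles whose new vertices are close to $v$. If $a$ or $b$ is the cone vertex, let one of the new vertices take its place. Split as before, and delete all triangles containing an auxiliary vertex.

In both cases the outer boundary stays outer. The simplicial map sending $v'$ to $v$ has a uniformly bounded derivative and maps boundary to boundary. By Lemma 2.2, the projections converge as $\varepsilon\to0$. Undoing the finitely many contractions one after another proves the proposition. ∎

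## References

1. S. Alamdari et al., How to morph planar graph drawings, *SIAM J. Comput.* 46 (2017).
2. I. Babuška, A. K. Aziz, On the angle condition in the finite element method, *SIAM J. Numer. Anal.* 13 (1976).
3. S. Bartels, G. Wachsmuth, Numerical approximation of optimal convex shapes, *SIAM J. Sci. Comput.* 42 (2020).
4. S. Blauth, C. Leithäuser, Enforcing mesh quality constraints in shape optimization with a gradient projection method, arXiv:2412.00006.
5. M. Camar-Eddine, P. Seppecher, Determination of the closure of the set of elasticity functionals, *Arch. Ration. Mech. Anal.* 170 (2003).
6. D. Chenais, E. Zuazua, Finite-element approximation of 2D elliptic optimal design, *J. Math. Pures Appl.* 85 (2006).
7. G. Dal Maso, U. Mosco, Wiener's criterion and Γ-convergence, *Appl. Math. Optim.* 15 (1987).
8. K. Deckelnick, P. J. Herbert, M. Hinze, Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions, arXiv:2310.15078.
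9. T. Etling, R. Herzog, E. Loayza, G. Wachsmuth, First and second order shape optimization based on restricted mesh deformations, *SIAM J. Sci. Comput.* 42 (2020).
10. P. R. Halmos, Normal dilations and extensions of operators, *Summa Brasil. Math.* 2 (1950).
11. R. Herzog, E. Loayza-Romero, A manifold of planar triangular meshes with complete Riemannian metric, *Math. Comp.* 92 (2023).
12. R. Herzog, E. Loayza-Romero, A discretize-then-optimize approach to PDE-constrained shape optimization, arXiv:2109.00076.
13. V. Kučera, On necessary and sufficient conditions for finite element convergence, arXiv:1601.02942.
14. B. Mohar, C. Thomassen, *Graphs on Surfaces*, Johns Hopkins University Press, 2001.
15. U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* 3 (1969).
16. P. Oswald, Divergence of FEM: Babuška–Aziz triangulations revisited, *Appl. Math.* 60 (2015).
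17. A. Quiriny, J. Lambrechts, N. Moës, V. Kučera, J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301.
18. I. L. Semenov, M. M. Becker, A framework for generating nonconforming triangular meshes with multiple discretization layers, arXiv:2607.07242.
19. C. Thomassen, Deformations of plane graphs, *J. Combin. Theory Ser. B* 34 (1983).
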